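# Without Diverse Opponents, Coevolution Forgets: The Critical Population Size for Reciprocal LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Benford and Lehre showed that a coevolutionary algorithm called Tournament UMDA solves the game Reciprocal LeadingOnes within $O(n^2\log^3 n)$ game evaluations when it uses a stabilising operator of constant strength $c$. They left smaller populations open. We determine how far the population and the operator can be reduced together, for their margin $\gamma=1/(100n)$ and every $c$ between zero and a small absolute constant. The critical population size has order $\min\{n,1/c\}\log n$. Above this order, $O(n)$ generations suffice with high probability. Below it, $\exp(n^{\Omega(1)})$ generations are needed, and the algorithm loses optimal play even when it starts from it. The proof shows that some challenges vanish from the population, after which mistakes accumulate in the replies to them. In particular, without the operator the best runtime over all population sizes is $\Theta(n^2\log n)$.

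## 1 Introduction

An agent trained by self-play is tested only in the positions that its opponents choose to visit. If the opponents become too similar, correct play elsewhere is no longer rewarded and may be lost. Coevolutionary algorithms (CoEAs) counter this with large populations or with explicit diversity mechanisms. Both have a cost, so it is natural to ask how much of either is needed.

Benford and Lehre [1] recently introduced a setting in which this question can be studied through runtime analysis. Their game, Reciprocal LeadingOnes (RLO), consists of $n$ rounds in which one player picks a challenge and the other responds. Their algorithm, Tournament UMDA, has a population size $\mu$, a margin $\gamma$, and a stabilising operator of strength $c$ that pulls move frequencies towards $1/2$. For constant $0<c\le 1/600$, $\gamma=1/(100n)$, and $\mu$ at least a large multiple of $c^{-2}n\log n$, they proved that $O(\mu n\log^2 n)$ evaluations suffice.

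That analysis does not show whether the operator is necessary. For $c=0$, the bound available in [1] is $O(n^5\log^2 n)$ (with margin $1/(40n)$), while the experiments there indicate slightly more than quadratic growth, with episodes of forgetting. The exponential lower bound in [1] concerns play against uniformly random opponents. It shows that opponents must be challenging, but it does not measure the cost of losing diversity.

Our main contribution is a lower bound that measures this cost. In the following statements, $\gamma=1/(100n)$ and $c$ may depend on $n$.

**Theorem 1.1** (Theorem 4.1, informal version). *There is a constant $\varepsilon>0$ such that, if $0\le c\le1/600$ and $\mu\le\varepsilon\min\{n,1/c\}\log n$, then with overwhelming probability Tournament UMDA needs at least $\exp(n^\varepsilon)$ generations to find an optimal strategy for RLO.*

For small $c$, the condition on $\mu$ is best possible up to a constant factor.

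**Theorem 1.2** (Theorem 5.1, informal version). *There are constants $c_0,C>0$ such that, if $0\le c\le c_0$ and $\mu\ge C\min\{n,1/c\}\log n$, then with high probability Tournament UMDA finds an optimal strategy for RLO within $O(\mu n)$ evaluations.*

We deduce that the optimal runtime for $c=0$ is $\Theta(n^2\log n)$ (Corollary 5.2). Thus the runtime proved in [1] can be attained without the operator. For smaller populations, the operator makes a superpolynomial difference. For instance, when $\mu=n$, changing $c$ from $0$ to $n^{-1/2}$ reduces the runtime from $\exp(n^{\Omega(1)})$ to $O(n^2)$.

### 1.1 Related work

The closest results are those of [1] and the general upper bound for impartial games in [2]. Earlier lower bounds for CoEAs concern excessive mutation rates [10] and algorithms that retain a single individual [3].

The random movement of frequencies in the absence of selection, called *genetic drift*, is quantified in [7]. Friedrich, Kötzing and Krejca [8] introduced the notion of a stable estimation of distribution algorithm, and obtained an $O(n\log n)$ runtime on LeadingOnes for such an algorithm. For constant $0<c\le c_0$, Theorem 1.2 gives the same order on RLO. Witt [12] proved a quadratic lower bound for the compact genetic algorithm on BinVal. Genetic drift need not lead to superpolynomial runtimes: with truncation selection and a logarithmic population, UMDA solves LeadingOnes in $O(n^2)$ expected evaluations [5].

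In evolutionary game theory, the idea that behaviour drifts at unreached positions appears in the work of Nöldeke and Samuelson [11]. Hart [9] showed that large populations make backward induction the unique stable outcome. These papers study long-run limits for a fixed game, whereas we bound a runtime as the game grows.

Several of our tools have precedents. Lemma 3.1 is a two-player analogue of the fact that a tournament on BinVal selects on only one bit. The expected updates in Lemma 3.2 are computed in [1, 2]; what we add is their conditional form. Our time-dependent test functions follow the classical generating function method for critical branching processes. The upper bound tracks a moving critical position, as in [4, 6].

### 1.2 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $u_+=\max\{u,0\}$. Throughout,
$$N=\min\{n,1/c\},$$
with $N=n$ when $c=0$. We assume that $n$ exceeds a sufficiently large absolute constant, and write $u\ll v$ for $u=o(v)$. A quantity is *negligible* if it is $O(\exp(-n^{0.001}))$.

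## 2 Reciprocal LeadingOnes and Tournament UMDA

We recall the definitions from [1]. The positions of RLO are $c_0$ and, for each $i\in[n]$, four positions $a_i,b_i,c_i,d_i$ which form *gadget* $i$. Play starts at $c_n$, the players alternate, and the player to move at $c_0$ loses.

At $c_i$ the *challenger* moves to $a_i$ or $b_i$. The *responder* then moves either to $c_{i-1}$, which is *correct*, or to $d_i$, which is a *mistake*. The only move from $d_i$ is to $c_{i-1}$. Thus the players exchange roles exactly when a mistake is made.

A strategy specifies a move at each $c_i$, $a_i$ and $b_i$. It is *optimal* if it beats every strategy when moving second. This holds if and only if all $2n$ of its responses are correct [1, Proposition 3.2].

Tournament UMDA stores a vector $p_t$ containing a frequency for each move. Initially all frequencies are $1/2$. Generation $t=0,1,\dots$ consists of the following steps.

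1. Play $\mu$ games. Each is between two fresh strategies whose entries are sampled independently from $p_t$.
2. Mutate each winner. Independently at each position, replace its move by a uniformly random one with probability $cz(1-z)$, where $z$ and $1-z$ are the frequencies at that position. The resulting strategies form the population $P_{t+1}$.
3. Obtain $p_{t+1}$ by taking the proportion of $P_{t+1}$ that uses each move and clipping it to $[\gamma,1-\gamma]$.

The *runtime* is $T=\mu\cdot\min\{t\ge1:P_t\text{ contains an optimal strategy}\}$. We always assume $0\le c\le1/600$ and $0<\gamma\le1/(100n)$.

Let $r_i$, $x_i$ and $y_i$ be the frequencies of the moves $c_i\to a_i$, $a_i\to d_i$ and $b_i\to d_i$. We omit the gadget or the time when it is clear. For a frequency $z$, we write $\hat z$ for the next proportion, $\bar z$ for its conditional expectation, and $z'$ for its clipped value. Without selection, $\bar z$ would equal
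$$M(z)=z+cz(1-z)(\tfrac12-z).$$

## 3 How selection acts on Reciprocal LeadingOnes

We use two complementary descriptions of a generation. All lemmas in this section are proved in Appendix A. The first limits the total effect of selection.

**Lemma 3.1.** *Choose one move in each gadget, with current frequencies $z_1,\dots,z_n$. Given $p_t$, the generation can be coupled with independent variables $\tilde z_i\sim\mathrm{Bin}(\mu,M(z_i))/\mu$ so that $\sum_i|z_i'-\tilde z_i|\le2$.*

The second shows that gadgets influence each other in one direction only. The *sign* of a game at gadget $i$ is $+1$ if an even number of mistakes is made in gadgets $1,\dots,i-1$, and is $-1$ otherwise. Its expectation given $p_t$ is the *signal*
$$s_i=\prod_{j<i}(1-2m_j),\qquad\text{where } m_j=r_jx_j+(1-r_j)y_j.$$

**Lemma 3.2.** *A run can be generated from independent sources of randomness $U_1,\dots,U_n$ with the following properties.*

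**A1** *The frequencies in gadgets $1,\dots,i$ and the signs at gadget $i+1$ depend only on $U_1,\dots,U_i$. These gadgets evolve as a run on the game with $i$ gadgets and the same $\mu,\gamma,c$.*

**A2** *Given $U_1,\dots,U_{i-1}$, gadget $i$ is a time-inhomogeneous Markov chain, which we call a* driven gadget. *In each step, the restrictions of the $\mu$ new strategies to this gadget are independent. If $s$ is the average of the $\mu$ signs, then*
$$\bar z=M(z)+(1-cz(1-z))\Delta_z,\qquad|\bar z-z-\Delta_z|\le cz(1-z)/2\tag{1}$$
*for $z\in\{r,x,y\}$, where*
$$\Delta_r=sr(1-r)(x-y),\quad\Delta_x=-srx(1-x),\quad\Delta_y=-s(1-r)y(1-y).\tag{2}$$
*If we condition only on $p_t$, the independence and the formulas hold with $s=s_i$.*

This lets us turn a bound on expected mistakes in single gadgets into an exponentially small probability of success.

**Lemma 3.3.** *Start from any frequency vector, and let $I\subseteq[n]$. For each $i\in I$, let $E_i$ be an event determined by the parts of $U_1,\dots,U_{i-1}$ used before time $t$. Suppose that on $E_i$,*
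$$\mathbb E[x_i(t)+y_i(t)\mid U_1,\dots,U_{i-1}]\ge\lambda.$$
*Then the probability that every $E_i$ occurs and $P_{t+1}$ contains an optimal strategy is at most $2\mu e^{-\lambda|I|/4}$.*

Finally, the optimum is not found in the earliest generations.

**Lemma 3.4.** *If $\mu\le n^3$ and $t\le\min\{N,\mu\sqrt n\}/10$, then the probability that $P_{t+1}$ contains an optimal strategy is negligible.*

## 4 A lower bound for small populations

**Theorem 4.1.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $\gamma=1/(100n)$, $0\le c\le1/600$ and $\mu\le\varepsilon N\log n$. Then*
$$\mathbb P[T\le\mu\exp(n^\varepsilon)]\le\exp(-n^\varepsilon).$$
*Moreover, suppose that the algorithm instead starts with $r_i=1/2$ and $x_i=y_i=\gamma$ for all $i$. Then, with probability at least $1-\exp(-n^\varepsilon)$, no population $P_t$ with $2n\le t\le\exp(n^\varepsilon)$ contains an optimal strategy.*

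In the second statement, an initial sample is optimal with probability at least $0.98$. The algorithm therefore cannot retain optimal play even when given it.

The full proof is in Appendix B, and we describe its ideas here. By (2), selection removes mistakes at $a_i$ at a rate of at most $r_i$. If genetic drift takes $r_i$ close to zero, mistakes introduced by the margin survive for a long time. We show that this happens in enough gadgets to leave $n^{\Omega(1)}$ mistakes in a typical strategy.

The difficulty is that $r_i$ is itself under selection, since a challenge is rewarded when it exposes a mistake. In addition, mistakes in other gadgets can reverse the signal. We treat two ranges of $\mu$ differently.

When $\mu\le n^{0.99}$, Lemma 3.1 shows that there is too little selection in total to keep all challenges alive. Many disappear from the population, whatever the signals are, and the replies to them then evolve without selection.

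When $\mu>n^{0.99}$, this argument is too crude. We restrict attention to the first $n^{0.6}$ gadgets and prove that their signals stay positive for a very long time. The key observation is then that a challenge gains at most $srx$ from selection, while the mistake it exploits loses $srx(1-x)$. A rare challenge therefore uses up the mistakes that sustain it. In particular, selection cannot increase $r+2x$ while $x\le1/2$. We show that genetic drift takes this quantity down to $n^{-0.45}$ with probability $\Omega(n^{-0.01})$, which is enough.

## 5 A matching upper bound

**Theorem 5.1.** *There are constants $c_0,C>0$ and $D\in\mathbb N$ such that the following holds for all sufficiently large $n$. Let $0<\gamma\le1/(100n)$, $0\le c\le c_0$ and $\mu\ge CN\log n$. Then, with probability at least $1-\exp(-\mu/(CN))$, we have $T\le\mu(Dn+1)$ and $x_i(Dn),y_i(Dn)\le1/N$ for all $i$.*

The proof, in Appendix C, follows a frontier that passes a gadget as soon as its mistake frequencies are slightly below $1/2$. Gadgets behind the frontier converge in parallel, so each costs only a constant number of generations. The quantity $N$ appears because diversity can be preserved in two ways. If $\mu\ge Cc^{-1}\log n$, the operator overcomes genetic drift. If $\mu\ge Cn\log n$, the optimum is found before genetic drift takes effect.

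**Corollary 5.2.** *Let $\gamma=1/(100n)$ and $0\le c\le1/n$. For every $\mu$, we have $T=\Omega(n^2\log n)$ with probability $1-\exp(-n^{\Omega(1)})$. For $\mu=\lceil Cn\log n\rceil$, we have $T=O(n^2\log n)$ with probability at least $1-1/n$.*

*Proof.* Here $N=n$, and the upper bound is Theorem 5.1. For the lower bound, Theorem 4.1 covers $\mu\le\varepsilon n\log n$. If $\varepsilon n\log n<\mu\le n^3$, then Lemma 3.4 and a union bound give $T\ge\mu n/10$. If $\mu>n^3$, use $T\ge\mu$. $\square$

## 6 Concluding remarks

We have shown that, on RLO, population size and stabilisation trade off through the quantity $\min\{n,1/c\}\log n$. Falling below this order makes the runtime stretched exponential. For the algorithm without the operator, this determines the optimal runtime up to a constant factor.

Our constants are far from practical, and $c_0$ is much smaller than $1/600$. Theorem 4.1 is proved for the margin $\gamma=1/(100n)$. We have not determined the runtime for $\varepsilon N\log n<\mu<CN\log n$. It would be interesting to know whether the transition in this window is sharp, and how large a population must be to retain optimal play long after finding it.

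## References

[1] A. Benford and P. K. Lehre. Why playing against diverse and challenging opponents speeds up coevolution: A theoretical analysis on combinatorial games. *NeurIPS*, 2025.

[2] A. Benford and P. K. Lehre. A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177.

[3] A. Benford and P. K. Lehre. Runtime analysis of coevolutionary algorithms on a class of symmetric zero-sum games. *GECCO*, 2024.

[4] M. Chwiałkowski, B. Doerr, and M. S. Krejca. Runtime analysis of the compact genetic algorithm on the LeadingOnes benchmark. arXiv:2501.16250.

[5] D.-C. Dang, P. K. Lehre, and P. T. H. Nguyen. Level-based analysis of the univariate marginal distribution algorithm. arXiv:1807.10038.

[6] B. Doerr and M. S. Krejca. A simplified run time analysis of the univariate marginal distribution algorithm on LeadingOnes. arXiv:2004.04978.

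[7] B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. arXiv:1910.14389.

[8] T. Friedrich, T. Kötzing, and M. S. Krejca. EDAs cannot be balanced and stable. *GECCO*, 2016.

[9] S. Hart. Evolutionary dynamics and backward induction. *Games and Economic Behavior*, 41, 2002.

[10] P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. arXiv:2206.15238.

[11] G. Nöldeke and L. Samuelson. An evolutionary analysis of backward and forward induction. *Games and Economic Behavior*, 5, 1993.

[12] C. Witt. Domino convergence: Why one should hill-climb on linear functions. *GECCO*, 2018.

## A Proofs for Section 3

### A.1 Probabilistic tools

We use the Azuma–Hoeffding inequality in the following form. Suppose a martingale has $k$ increments, each conditionally confined to an interval of length $b$. Then it deviates by at least $u$ in a given direction with probability at most $\exp(-2u^2/(kb^2))$.

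For a sum $Y$ of independent indicators, we use the Chernoff bounds $\mathbb P(|Y-\mathbb EY|\ge u)\le2\exp(-u^2/(2\mathbb EY+u))$ and, when $u\ge6\mathbb EY$, $\mathbb P(Y\ge u)\le2^{-u}$.

A new strategy uses a move only if one of the two players used it or mutation introduced it. So, whatever the sign, it uses a move of frequency $z$ with probability at most $3z$. Since $e^u\le1+u+u^2$ for $|u|\le1$, under either conditioning in **A2** we obtain
$$\mathbb E\,e^{\alpha\hat r+\beta\hat x}\le\exp\big(\alpha\bar r+\beta\bar x+6(\alpha^2r+\beta^2x)/\mu\big)\qquad\text{if }|\alpha|+|\beta|\le\mu.\tag{3}$$

### A.2 Proofs of the lemmas

*Proof of Lemma 3.1.* Given two strategies, call a gadget *decisive* if exactly one of them answers the other's challenge correctly. That strategy leaves the gadget as responder, whichever role it had on entering. In any other gadget, the roles are kept if both answers are correct and exchanged if both are mistakes.

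Let $\Sigma$ exchange the entries of the two strategies in every gadget except the decisive gadget of least index, or in all gadgets if none is decisive. This map preserves the set of decisive gadgets and the outcome of the game. It is also a probability-preserving involution. Hence applying $\Sigma$ exactly when the second player wins preserves the distribution of the pair.

The first strategy of the resulting pair is therefore a sample from $p_t$, and it agrees with the winner outside at most one gadget. Mutate this sample and the winner using the same randomness, and let $\tilde z_i$ be the proportions among the $\mu$ mutated samples. These have the required distribution, and $\sum_i|\hat z_i-\tilde z_i|\le1$. Clipping contributes at most $n\gamma\le1$. $\square$

*Proof of Lemma 3.2.* The identity of the challenger in gadget $i$ is determined by gadgets of larger index. The two players' triples of entries in gadget $i$ are independent of those gadgets, and are independent and identically distributed. We may therefore sample one triple for the challenger and one for the responder. Let $U_i$ supply the randomness for these triples and for mutation in gadget $i$, in all games.

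The winner is the responder in gadget $i$ exactly when the number of mistakes in gadgets $1,\dots,i$ is even. Its triple is thus determined by the two triples and the sign. This proves **A1** and the independence claims.

Suppose the sign is $+1$. Then the responder wins unless it makes a mistake in this gadget. The winner therefore has a mistake at $a_i$ with probability $(1-r)x+rx^2$, and has the challenge $a_i$ with probability $(1-m_i)r+rx$. The case of $b_i$ is symmetric. These probabilities equal $z+\Delta_z$ with $s=1$.

Changing the sign exchanges winner and loser. Their probabilities of using a move sum to $2z$, so this negates $\Delta_z$. Averaging over the games and applying mutation gives
$$\bar z=z+\Delta_z+cz(1-z)(\tfrac12-z-\Delta_z),$$
which implies (1). $\square$

*Proof of Lemma 3.3.* Imagine mutating both players in each game. Each then has independent entries, and $M(z)\ge z/2$. A union bound gives
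$$\mathbb P(P_{t+1}\text{ contains an optimal strategy}\mid\text{the past})\le2\mu\prod_ie^{-(x_i(t)+y_i(t))/2}.\tag{4}$$
As $e^{-u/2}\le1-u/4$ on $[0,2]$, for $i\in I$ we have
$$\mathbb E\big[\mathbf 1_{E_i}e^{-(x_i(t)+y_i(t))/2}\mid U_1,\dots,U_{i-1}\big]\le e^{-\lambda/4}.$$
By **A1**, we can now integrate out $U_n,\dots,U_1$ in turn. $\square$

*Proof of Lemma 3.4.* Initially $\sum_ix_i=n/2$, and always $M(z)\ge z-c/8$. By Lemma 3.1,
$$\sum_ix_i(t)\ge n/2-t(2+cn/8)+Y\ge23n/80+Y,$$
where $Y$ is a sum of $n\mu t$ martingale increments of range $1/\mu$. Since $t\le\mu\sqrt n$, we have $\mathbb P(Y\le-3n/80)\le e^{-\Omega(\sqrt n)}$. Outside this event, the bound in (4) is at most $2\mu e^{-n/8}$. $\square$

## B Proof of Theorem 4.1

### B.1 Further notation

Throughout this appendix, the hypotheses of Theorem 4.1 hold. For $b>0$, put
$$\psi(b)=-\tfrac43\log\frac{1+3e^{-b}}4.$$
By strict convexity of the exponential, $0<\psi(b)<b$. The continuous function $1/\psi(b)-1/b$ tends to $1/8$ at zero and to $3/(4\log4)$ at infinity. We may therefore fix an absolute constant $0<\kappa\le1/1200$ such that $\psi(b)\le b/(1+\kappa b)$ for all $b>0$. The constant $\varepsilon<0.001$ is chosen sufficiently small in terms of $\kappa$.

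We will twice use a sequence of the form
$$\theta_{k+1}=\frac{(1+\omega)\theta_k}{1+\kappa\theta_k/\mu}\quad(0\le k<K),\qquad\text{where }K\omega\le\tfrac12\text{ and }0\le\omega\le\kappa\theta_0/\mu.\tag{5}$$
Equivalently, $1/\theta_{k+1}=(1/\theta_k+\kappa/\mu)/(1+\omega)$. The sequence is non-increasing, and as $(1+\omega)^K\le2$,
$$\frac{\kappa k}{2\mu}\le\frac1{\theta_k}\le\frac{\kappa k}\mu+\frac1{\theta_0}.\tag{6}$$

### B.2 Preliminary lemmas for $\mu\le n^{0.99}$

In this range, let $K=\lceil\min\{\mu,N\}/10\rceil$ and $W=\lfloor n/\mu\rfloor$. Clipping affects only the proportions $0$ and $1$. At times $t\ge1$, every frequency other than $\gamma$ is at least $1/(2\mu)$.

**Lemma B.1.** *From any frequency vector, choose in each gadget a move of frequency at most $1/2$. Except with negligible probability, at least $n^{0.998}$ of these moves have frequency $\gamma$ after $K$ generations.*

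*Proof.* Use (5) with $\omega=c$ and $\theta_0=2\mu\log n$. By (6),
$$1\le\theta_K\le20(1+\varepsilon\log n)/\kappa,\qquad\sum_{k<K}\theta_k=O(\mu\log n).$$
Let $\tilde z\sim\mathrm{Bin}(\mu,M(z))/\mu$. If $z\le3/4$, then $M(z)\le\min\{3/4,(1+c)z\}$. The concave function $u\mapsto\log(1-u+ue^{-b})$ is at least $-u\psi(b)$ on $[0,3/4]$. Hence
$$\mathbb E\,e^{-\theta_k\tilde z}\ge\exp\big(-\mu M(z)\psi(\theta_k/\mu)\big)\ge e^{-\theta_{k+1}z}.$$
Define $f_k(z)=(e^{-\theta_kz}-e^{-3\theta_K/4})_+$. This function is $\theta_k$-Lipschitz, takes values in $[0,1]$, and vanishes for $z\ge3/4$. It follows that $\mathbb Ef_k(\tilde z)\ge f_{k+1}(z)$ for every $z$.

Consider $S_j=\sum_if_{K-j}(z_i(j))$, where the $z_i$ are the chosen frequencies. For small $\varepsilon$,
$$S_0\ge ne^{-\theta_K/2}/5\ge n^{0.999}.$$
By Lemma 3.1, $S_{j+1}+2\theta_{K-j-1}$ is at least a sum of $n$ conditionally independent variables in $[0,1]$ whose total mean is at least $S_j$. Altogether there are $nK\le n^{1.99}$ such variables. By the Azuma–Hoeffding inequality, except with probability $\exp(-2n^{0.006})$,
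$$S_K\ge n^{0.999}-n^{0.998}-O(\mu\log n)\ge n^{0.998}+1.$$
Each frequency other than $\gamma$ contributes at most $1/n$ to $S_K$, and the lemma follows. $\square$

**Lemma B.2.** *If a driven gadget has $r=\gamma$ at a time $t\ge1$, then $\mathbb E\,x(t+W)\ge1/(1000\mu)$, whatever the signs are.*

*Proof.* Let $Q$ be the event that, during these $W$ generations, no player has the challenge $a_i$ and no entry at $c_i$ is mutated. While this holds, $r$ stays at $\gamma$. Thus $\mathbb P(Q)\ge1-3\mu\gamma W\ge0.97$.

The event $Q$ depends only on the randomness used at $c_i$, and on $Q$ the position $a_i$ is never visited. Given $Q$, the frequency $x$ therefore follows the chain $(X_k)$ in which $X_{k+1}$ is $\mathrm{Bin}(\mu,M(X_k))/\mu$, clipped.

This chain is stochastically monotone and symmetric about $1/2$. From any state at least $1/2$, its expectation thus remains at least $1/2$. Let $\tau$ be the first time it is at least $1/2$, and put $v=\mathbb EX_{W\wedge\tau}$. Then $\mathbb EX_W\ge v/2$.

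Below $1/2$, we have $M(z)\ge z$, and the proportion $0$ is at least as likely as the proportion $1$. Hence $X_{k\wedge\tau}$ is a submartingale. At the state $\gamma$, the proportion is $0$ with probability $1-o(1)$, so clipping makes the expected increment at least $\gamma/2$. By Markov's inequality, $\mathbb P(X_{k\wedge\tau}\ne\gamma)\le2\mu v$ for $k\le W$. Therefore
$$v\ge\tfrac12\gamma W(1-2\mu v).$$
As $\mu\gamma W\le1/100$, this gives $v\ge\gamma W/3$. Finally, $0.97\gamma W/6\ge1/(1000\mu)$. $\square$

### B.3 Preliminary lemmas for $\mu>n^{0.99}$

In this range we have
$$c\le\frac{\log n}\mu,\qquad N\ge n^{0.98},\qquad\frac{n^{-0.01}}{100}\le\mu\gamma\le\log n.$$
Set
$$n_1=\lceil n^{0.6}\rceil,\quad X=n^{-0.31},\quad\eta=n^{-0.61},\quad R=n^{-0.45},\quad K=\Big\lceil\frac{200\mu}{\kappa\log n}\Big\rceil,\quad W=\lfloor1/R\rfloor.$$
For small $\varepsilon$, we have $K\le N/20$. Call a gadget *settled* if $x,y\le X$ and $rx,(1-r)y\le\eta$.

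**Lemma B.3.** *Start with $x_i,y_i\le n^{-0.9}$ for all $i\le n_1$. Except with probability $t+1$ times a negligible quantity, these gadgets are settled at all times up to $t$, and their average signs are non-negative in all generations up to $t$.*

*Proof.* While all $n_1$ gadgets are settled, their signals are at least $1-4n_1\eta\ge1/2$. Also, a game contains a mistake in one of them with probability at most $2n_1\eta=o(1)$. A negative average sign then has probability $e^{-\Omega(\mu)}$ per generation. It remains to show that the gadgets stay settled.

Put $\lambda=n^{0.32}$ and $\nu=n^{0.66}$, so that
$$c\ll\lambda/\mu\ll1/\nu,\qquad\nu/\mu\ll X,\qquad\lambda^2/\mu\ll\nu\gamma.\tag{7}$$
For one gadget, let
$$F=e^{\lambda x}(1+e^{-\nu r}),\qquad G=e^{\lambda\sqrt{rx}}.$$
We bound their next values $F'$ and $G'$, given a frequency vector in which all $n_1$ gadgets are settled.

*The function $F$.* As $\bar x\le x-rx/3+cx$, inequality (3) gives
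$$\mathbb E\,e^{\lambda\hat x}\le\exp(\lambda x-\lambda rx/3+7\lambda^2x/\mu).\tag{8}$$
If $x\ge X/2$ and $r\le1/2$, then $y\le2\eta\ll x$, so $\bar r\ge r+rx/5$. In this case (3), (7) and $r\ge\gamma$ give
$$\mathbb E\,e^{\lambda\hat x-\nu\hat r}\le e^{\lambda x-\nu r}\exp\Big(\frac{7\lambda^2x+6\nu^2r}\mu-\frac{\nu rx}5\Big)\le e^{\lambda x-\nu r}e^{-\nu\gamma x/6}.\tag{9}$$
We deduce that, before clipping, $F$ does not increase in expectation when $x\ge X/2$.

- If $r\le1/\nu$, the decrease in (9) is $\Omega(\nu\gamma x)e^{\lambda x}$. This exceeds the increase $O(\lambda^2x/\mu)e^{\lambda x}$ in (8).
- If $1/\nu<r\le1/2$, both terms of $F$ decrease in expectation.
- If $r>1/2$, the right side of (8) is less than $e^{\lambda x}/2$, and the unclipped value of $F$ is at most $2e^{\lambda\hat x}$.

When $x<X/2$, (8) bounds the expected unclipped value by $2e^{0.6\lambda X}$. Clipping adds at most $3$, because $2e^{\lambda\gamma}\le3$ and $e^{\lambda-\nu/2}\le1$. In every case,
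$$\mathbb EF'\le F+3e^{0.6\lambda X}.$$

*The function $G$.* By the AM–GM inequality, $\lambda\sqrt{r'x'}\le\alpha(\hat r+\gamma)+\beta(\hat x+\gamma)$, where $\alpha=\frac\lambda2\sqrt{x/r}$ and $\beta=\frac\lambda2\sqrt{r/x}$. Here $\alpha+\beta\le\lambda/\sqrt\gamma\le\mu$. Since $\bar r\le r(1+x+c)$, inequality (3) yields
$$\log\mathbb EG'\le\lambda\sqrt{rx}+\frac{\lambda\sqrt{rx}}2\Big(x-\frac r3+2c+\frac{\gamma(x+r)}{rx}\Big)+\frac{2\lambda^2(x+r)}\mu.$$
If $rx\ge\eta/4$, then $r\ge\eta/(4X)\gg x+c$. Since also $\gamma\ll\eta$ and $\lambda/\mu\ll\sqrt\eta$, the term $-r/3$ dominates, and $\mathbb EG'\le G$.

If $rx<\eta/4$, the right side is at most $0.6\lambda\sqrt\eta$, because the term involving $\gamma$ is at most $\lambda\sqrt\gamma=o(1)$ and $\lambda^2/\mu=o(1)$. In both cases, $\mathbb EG'\le G+e^{0.6\lambda\sqrt\eta}$.

Initially $F,G\le3$. Stop the process when one of the $n_1$ gadgets is first unsettled. By Markov's inequality, the probability that this happens by time $t$ with $x>X$ or $rx>\eta$ in our gadget is at most
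$$3(t+1)\big(e^{-0.4\lambda X}+e^{-0.4\lambda\sqrt\eta}\big).$$
Here $\lambda X=n^{0.01}$ and $\lambda\sqrt\eta=n^{0.015}$. The same argument applies to the pair $(1-r,y)$, and a union bound over the gadgets completes the proof. $\square$

**Lemma B.4.** *Suppose that a driven gadget starts with $r\le1/2$ and $x\le X$, and that its average signs are non-negative. After $K$ generations, $r+2x\le R$ with probability at least $n^{-0.01}/2$.*

*Proof.* We first modify $r+2x$ so that clipping cannot increase it. Put $\ell=10^5/\kappa$, $g=\gamma+1/\mu$ and $B=e^\ell g=O((\log n)/\mu)$. Define
$$h(z)=\int_0^z\min\{1,(\log(u/g))_+/\ell\}\,du.$$
This function is non-decreasing and $1$-Lipschitz. It vanishes on $[0,g]$, has slope $1$ above $B$, and satisfies $z-B\le h(z)\le z$. Moreover, $(z\log z)/\ell-h(z)$ is convex. By Jensen's inequality and $\log u\le u-1$,
$$\mathbb Eh(\hat z)-h(\bar z)\le\frac{\mathbb E[\hat z\log(\hat z/\bar z)]}\ell\le\frac{\operatorname{Var}\hat z}{\ell\bar z}\le\frac1{\ell\mu}.\tag{10}$$
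Let $Z=h(r)+2h(x)$, and define $\hat Z$, $\bar Z$ and $Z'$ from $(\hat r,\hat x)$, $(\bar r,\bar x)$ and $(r',x')$ in the same way. Then $Z'\le\hat Z$. Consider a state with $Z\le3/4$, so that $r\le4/5$ and $x\le2/5$.

*The mean.* As $s\ge0$, we have $\bar r\le r+srx+cr$ and $\bar x\le x-0.6srx+cx$. If $x\ge2B$, then $x-0.6srx\ge B$, and so the decrease of $2h(x)$ due to selection outweighs the increase of $h(r)$. If $x<2B$, then $srx\le2Br$. With $\omega=2B+c$, in both cases
$$\bar Z\le Z+\omega(r+2x)\le(1+\omega)Z+o(1/\mu).\tag{11}$$

*The variance.* The variable $V=\hat r+2\hat x$ is the average of $\mu$ independent variables $V_j\in\{0,1,2,3\}$. We have $V_j=0$ if both players have the challenge $b_i$, both are correct at $a_i$, and neither entry is mutated. This has probability at least $1/100$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}V_j\ge\mathbb P(V_j=0)\,\mathbb EV_j^2\ge\mathbb EV_j/100.$$
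Since $0\le V-\hat Z\le3B$, it follows that $\operatorname{Var}\hat Z\ge\bar Z/(200\mu)-9B^2$.

*One step.* Let $1\le\theta\le n^{0.46}$ and $Y=\theta(\hat Z-\mathbb E\hat Z)$. As $\theta B=o(1)$, the Azuma–Hoeffding inequality for $V$ gives $\mathbb P(Y>1)\le e^{-\Omega(\mu/\theta^2)}$, which is negligible. We have $|Y|\le3\theta$, and $e^{-u}\ge1-u+u^2/3$ for $u\le1$. Therefore
$$\mathbb Ee^{-Y}\ge1+\frac{\theta^2\bar Z}{600\mu}-o(\theta/\mu)\ge\exp\Big(\frac{\kappa\theta^2\bar Z}\mu-o(\theta/\mu)\Big).$$
Combining this with (10) and (11),
$$\mathbb Ee^{-\theta Z'}\ge\exp\Big(-\frac{(1+\omega)\theta Z}{1+\kappa\theta/\mu}-\frac{5\theta}{\ell\mu}\Big).\tag{12}$$

*Iteration.* We have $\mu\omega\le3e^\ell(1+\varepsilon\log n)$, so $K\omega\le1/2$ for small $\varepsilon$. We may thus use (5) with $\theta_0=n^{0.46}$. By (6),
$$\frac{\log n}{400}\le\theta_K\le\frac{\log n}{100},\qquad\sum_{k<K}\frac{\theta_k}\mu\le\frac{3\log n}\kappa.$$
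Put $w_k=\exp(-5\sum_{j<k}\theta_j/(\ell\mu))$. The choice of $\ell$ ensures that $w_K\ge e^{-\theta_K/10}$. The functions
$$f_k(Z)=(w_ke^{-\theta_kZ}-e^{-3\theta_K/4})_+$$
vanish for $Z\ge3/4$. Hence (12) gives $\mathbb Ef_k(Z')\ge f_{k+1}(Z)$ in every state. Initially $Z\le0.51$, so after $K$ generations
$$\mathbb Ef_0(Z)\ge e^{-0.61\theta_K}-e^{-0.75\theta_K}\ge e^{-\theta_K}\ge n^{-0.01}.$$
Finally, $f_0\le1$, and $f_0(Z)\le1/n$ unless $Z\le(\log n)/\theta_0$. In the latter case, $r+2x\le Z+3B\le R$. $\square$

**Lemma B.5.** *Suppose that a driven gadget starts with $r+2x\le R$, and that its average signs are non-negative. After $W$ generations, $\mathbb Ex=\Omega(n^{-0.575})$.*

*Proof.* While $r+2x\le2R$, we have $\bar r+2\bar x\le(1+c)(r+2x)$. By (3) and $\sqrt\mu\,\gamma\le R$, the expectation of $\exp(\sqrt\mu(r+2x))$ then grows by a factor of at most $e^{O(R)}$ per generation. By stopping and Markov's inequality, $r+2x$ exceeds $2R$ within $W$ generations with probability $O(e^{-\sqrt\mu R})$. This is negligible.

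Consider a state with $r+2x\le2R$. Then $\bar x\ge(1-3R)x\ge\gamma/2$ and $\operatorname{Var}\hat x\ge\bar x/(2\mu)$. Put $H=n^{0.012}\bar x<1/2$. The event $\hat x>H$ has probability at most $2^{-\mu H}$, which is negligible because $\mu H\ge n^{0.002}/200$.

The increasing function $u(z)=z^{1.01}$ satisfies $u''\ge H^{-0.99}/100$ on $(0,H]$. Expanding about $\bar x$, we obtain, up to a negligible error,
$$\mathbb Eu(x')\ge u(\bar x)+\frac{H^{-0.99}\bar x}{400\mu}\ge(1-4R)u(x)+2n^{-1.025}.$$
Taking expectations and absorbing the negligible terms,
$$\mathbb Eu(x(k+1))\ge(1-4R)\,\mathbb Eu(x(k))+n^{-1.025}\qquad(k<W).$$
Hence $\mathbb Ex(W)\ge\mathbb Eu(x(W))=\Omega(n^{-1.025}/R)$. $\square$

### B.4 Proof of Theorem 4.1

We show that $P_{t+1}$ contains an optimal strategy with probability at most $t+1$ times a negligible quantity. A union bound over $t\le\exp(n^\varepsilon)$ then proves the theorem.

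*Case $\mu\le n^{0.99}$.* Take $K$ and $W$ from Section B.2. Lemma 3.4 covers $t<K$.

Suppose $K\le t<K+W$. Apply Lemma B.1 at time $0$ to the moves $a_i\to c_{i-1}$. Except with negligible probability, at least $n^{0.998}$ gadgets have $x=1-\gamma$ at time $K$. Whatever its signs, each keeps this value until time $t$ with probability at least $1-3\mu\gamma W\ge0.97$. Now apply Lemma 3.3 from time $K$, with $\lambda=1/2$ and each $E_i$ the sure event.

Suppose $t\ge K+W$. Apply Lemma B.1 at time $t-K-W$ to the less frequent challenge in each gadget. Except with negligible probability, at least $n^{0.998}$ gadgets have $r\in\{\gamma,1-\gamma\}$ at time $t-W$. By Lemma B.2 and the symmetry between $a_i$ and $b_i$, Lemma 3.3 applies from time $t-W$ with $\lambda|I|\ge n^{0.008}/1000$. This last argument holds for any initial vector. Since $K+W<2n$, it also proves the second statement.

*Case $\mu>n^{0.99}$.* Take $K$ and $W$ from Section B.3. By **A1**, we may apply Theorem 5.1, whose proof is independent of this appendix, to the first $n_2=\lceil n^{0.9}\rceil$ gadgets. Since $1/c\ge n_2$, they satisfy $x,y\le n^{-0.9}$ at time $t_1=Dn_2$, except with negligible probability. We have $t_1+K+W\le N/10$, so Lemma 3.4 covers all $t<t_1+K+W$.

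For larger $t$, apply Lemma B.3 from time $t_1$. Up to the permitted error, the first $n_1$ gadgets are settled at time $t_0=t-K-W$, and every event
$$E_i=\{\text{the average sign at gadget }i\text{ is non-negative in generations }t_0,\dots,t-1\}$$
with $i\le n_1$ occurs.

Fix a vector $p_{t_0}$ in which these gadgets are settled. Apply Lemmas B.4 and B.5, exchanging $a_i$ and $b_i$ if $r_i(t_0)>1/2$. On $E_i$, the driven gadget satisfies
$$\mathbb E[x_i(t)+y_i(t)]=\Omega(n^{-0.01}\cdot n^{-0.575}),$$
and this is at least $n^{-0.59}$. Lemma 3.3 therefore applies from time $t_0$ with $\lambda|I|\ge n^{0.01}$. For the second statement, use the same argument with $t_1=0$. $\square$

## C Proof of Theorem 5.1

### C.1 Constants and concentration

Set
$$\zeta=10^{-4},\quad L_*=2/\zeta,\quad s_*=\zeta^{3L_*},\quad\alpha=s_*/60,\quad D_0=\lceil1/s_*\rceil,\quad D=D_0+1,$$
and choose $D_1\in\mathbb N$ with $(1-\alpha)^{D_1}\le\alpha\zeta$. Let $\delta>0$ be sufficiently small in terms of these constants, and put $c_0=\delta$. Finally, let $C$ be sufficiently large.

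The *noise* of a frequency $z$ in generation $t$ is $\xi_t=\hat z-\mathbb E[\hat z\mid p_t]$. We require the following during the first $Dn$ generations.

**B1** For every frequency, $|\xi_t|\le\delta(z(t)+1/N)$.

**B2** For every frequency, the total noise over any $k$ consecutive generations has absolute value at most $\delta(1+k/N)$.

**B3** For every $j$, whenever $\sum_{i<j}(x_i+y_i)\le L_*$, the noises of these frequencies sum to at most $\delta$.

Each instance of **B1** fails with probability $e^{-\Omega(\mu/N)}$ by the Chernoff bound. The same holds for **B2** by the Azuma–Hoeffding inequality, since $(1+k/N)^2\ge4k/N$.

For **B3**, let $Y$ count the incorrect responses of one new strategy in gadgets $1,\dots,j-1$. This is at most the total for the two players after mutation, so $\mathbb Ee^Y\le e^{O(L_*)}=O(1)$. Hence $\mathbb Ee^{u(Y-\mathbb EY)}\le e^{O(u^2)}$ for $0\le u\le1/2$. As the games are independent, each instance fails with probability $e^{-\Omega(\mu)}$.

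There are $O(n^3)$ instances in total. For large $C$, they all hold except with probability $\frac12e^{-\mu/(CN)}$. We assume **B1**–**B3** in the next two lemmas.

### C.2 Preliminary lemmas

**Lemma C.1.** *Let $t_0\le t\le Dn$. If $z(k)\in[\frac1{20},\frac{19}{20}]$ for $t_0\le k<t$, then*
$$|z(t)-\tfrac12|\le|z(t_0)-\tfrac12|+\frac\zeta{10}+\sum_{k=t_0}^{t-1}\Big(|\Delta_z(k)|-\frac{\sqrt\delta}N\Big)_+.$$

*Proof.* By symmetry, we may assume $t>t_0$ and $z(t)>1/2+\zeta/20$. Let $t'$ be the last time in $[t_0,t)$ at which $z\le1/2+\zeta/20$, or $t_0$ if there is none. Put $j=t-t'$.

In these $j$ steps, clipping never raises $z$. In the first, $M(z)\le\max\{z,1/2\}$, and in the others, $M(z)\le z-c\zeta/500$. By (1) and **B2**, it is therefore enough to check that
$$\delta+2\sqrt\delta\,j/N-(j-1)c\zeta/500\le\zeta/20.$$
If $N=n$, this holds because $j\le DN$. If $N=1/c$, it holds because $2\sqrt\delta\le\zeta/500$. $\square$

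We now define the *frontier* $g_t$. Let $g_0=1$. If $g_t\le n$ and gadget $g_t$ has $x,y\le1/2-3\zeta$ at time $t+1$, let $g_{t+1}=g_t+1$. Otherwise let $g_{t+1}=g_t$. Put
$$L_t=\sum_{i<g_t}(x_i(t)+y_i(t)),\qquad J_t=\sum_{k<t:\ g_k=g_t}s_{g_t}(k),$$
except that $J_t=0$ when $g_t=n+1$. Thus $J_t$ is the total signal that the frontier gadget has received since becoming the frontier.

**Lemma C.2.** *With $g_{-1}=0$, the following hold at every time $t\le Dn$.*

**C1** *For $i>g_{t-1}$, the frequencies in gadget $i$ are within $2\zeta$ of $1/2$.*

**C2** *If $g_t\le n$, the frequencies in gadget $g_t$ are within $7.2\zeta$ of $1/2$, and $0\le J_t\le41\zeta$.*

**C3** *For $i<g_t$, we have $x_i,y_i\le1/2-3\zeta$ and $r_i\in[\frac1{20},\frac{19}{20}]$.*

**C4** *$L_t+J_t/\zeta\le L_*$.*

*Proof.* All four properties hold at time $0$. Assume that they hold up to time $t$. By **C3** and concavity, $\log(1-2m_j)\ge3m_j\log\zeta$ behind the frontier. Hence **C4** gives
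$$s_i(k)\ge s_*\qquad\text{for all }k\le t\text{ and }i\le g_k.\tag{13}$$
Together with **C2**, this shows that no gadget has been the frontier at more than $D_0$ of these times.

**C1:** Let $i>g_t$. By **C1** and **C2**, for $k\le t$,
$$|s_i(k)|\le s_{g_k}(k)\cdot14.4\zeta\cdot(4\zeta)^{i-g_k-1}.$$
Each gadget receives a total signal of at most $1+41\zeta$ while it is the frontier. Thus $\sum_{k\le t}|s_i(k)|\le14.5\zeta$. Each frequency in gadget $i$ has $|\Delta_z|\le|s_i|(1+4\zeta)/8$. By Lemma C.1, its distance from $1/2$ at time $t+1$ is at most $1.82\zeta+0.1\zeta\le2\zeta$.

**C2:** Suppose $g_t\le n$, and put $J=J_t+s_{g_t}(t)$. The frequencies of this gadget were within $2\zeta$ of $1/2$ when it became the frontier. Since then, noise and mutation have contributed $O(D_0\delta)\le\zeta/1000$ to each. By (2), selection has lowered each of $x$ and $y$ by between $0.998J/8$ and $1.002J/8$.

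It follows that the frontier advances if $J>41\zeta$, and that it advances only if $J\ge\zeta$. If it advances, **C2** follows from **C1**. Otherwise $J\le41\zeta$, so $x$ and $y$ are within $7.2\zeta$ of $1/2$. Selection has moved $r$ by at most $3.6\zeta J$, so the same is true of $r$.

**C3:** Let $i<g_{t+1}$, and let $t_0$ be the time at which gadget $i$ became the frontier. At times $k\in[t_0,t]$, it has $s\ge s_*$, $r\in[\frac1{20},\frac{19}{20}]$ and $x,y\le0.51$. By (1), (2) and **B1**,
$$x(k+1)\le\max\{\gamma,(1-\alpha)x(k)+\delta/N\},$$
and likewise for $y$. This preserves the bound $1/2-3\zeta$ once it is reached. It also gives
$$\gamma\le x(k),y(k)\le\gamma+\frac\delta{\alpha N}+(1-\alpha)^{k-t_0}\qquad(t_0\le k\le t+1).\tag{14}$$

To control $r$, note that $1-r-\Delta_r\ge(1-r)(1-srx)$ and $\log(1-srx)\ge-1.5srx$, while $-4\Delta_x\ge1.96srx$. Thus selection does not decrease $\log(1-r)-4x$. Noise, mutation and clipping decrease it by $O(\delta)$ per step. For the first $D_1$ steps after $t_0$, we therefore have
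$$1-r\ge0.49e^{-2.04-O(D_1\delta)}\ge0.06,$$
and symmetrically $r\ge0.06$.

After these steps, (14) gives $|\Delta_r(k)|\le\sqrt\delta/N+(1-\alpha)^{k-t_0}$. Applying Lemma C.1 from time $t_0+D_1$ yields $|r-1/2|\le0.44+1.1\zeta\le0.45$.

**C4:** Write $s=s_{g_t}(t)$. Since $s_i-s_{i+1}=2s_im_i$, selection lowers $\sum_{i<g_t}(x_i+y_i)$ by at least
$$\sum_{i<g_t}\frac{s_im_i}2=\frac{1-s}4.$$
By **B3**, mutation, noise and clipping add at most $cL_*+\delta+2n\gamma\le0.03$. If the frontier advances, then $L$ gains a further term of at most $1$, while the term $J/\zeta\ge1$ is reset to zero. In all cases, $L_t+J_t/\zeta$ changes by at most
$$-(1-s)/4+0.03+s/\zeta.$$
This is negative if $s\le\zeta/5$. Otherwise, since **C3** gives $s\le e^{-L_t/10}$, we have $L_t\le10\log(5/\zeta)<109$. The new value is then at most $151+1/\zeta\le L_*$. $\square$

### C.3 Proof of Theorem 5.1

Suppose that **B1**–**B3** hold. By (13) and **C2**, the frontier passes every gadget by time $D_0n$. At time $Dn$, inequality (14) therefore gives
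$$x_i,y_i\le\gamma+\frac\delta{\alpha N}+(1-\alpha)^n\le\frac1N\qquad\text{for all }i,$$
and **C4** gives $\sum_i(x_i+y_i)\le L_*$.

In the next generation, a game produces an optimal strategy if both players are optimal and no response is mutated. This has probability at least
$$\prod_i(1-x_i)^3(1-y_i)^3\ge e^{-6L_*}.$$
The games are independent given $p_{Dn}$. For large $C$, the probability that none produces an optimal strategy is thus at most $\exp(-\mu e^{-6L_*})\le\frac12e^{-\mu/(CN)}$. Adding the failure probability of **B1**–**B3** completes the proof. $\square$
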